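\documentclass[a4paper,onecolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The constant term in the average quadratic cost of the bipartite\\ traveling-salesman and 2-factor problems in a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $N$ red and $N$ blue independent uniform points in a rectangle, and weight each edge by its squared length. The optimal alternating tour and the optimal 2-factor are known to cost twice the optimal assignment to leading order. We prove that both average costs have a constant term, followed by a polynomially small error. In the unit square
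$$
\overline{E^*}=\frac1\pi\,\log N+\mathrm{const}+O(N^{-\alpha}),\qquad \alpha>0 .
$$
Such an expansion was available for the assignment only. The dependence of the constant on the shape of the rectangle is explicit and common to the three problems. We also prove that the three constants differ: the gaps between tour and 2-factor, and between 2-factor and twice the assignment, converge in mean square to strictly positive deterministic limits.
\end{abstract}
\maketitle

\section{Introduction}

The bipartite traveling-salesman problem (TSP) asks for the cheapest cycle that visits $N$ red and $N$ blue points, alternating between the colors. If several cycles are allowed it becomes the 2-factor problem, and if each point is joined to a single partner it becomes the assignment problem. The three optimal costs always satisfy
\be
E^*_{\mathcal H}\ \ge\ E^*_{\mathcal M_2}\ \ge\ 2E^*_{\mathcal M_1}. \label{ine}
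\ee
The last two can be computed in polynomial time, so it is natural to ask how much is lost in Eq.~\eqref{ine} on a random instance. We study this question for independent uniform points in the plane, with the squared distance as weight. Three groups of results are relevant.
\begin{itemize}
\item[i)] In the unit square the average cost of the assignment is of order $\log N$~\cite{AKT}. Its coefficient $1/2\pi$ was predicted in~\cite{CLPS} and proved in~\cite{AST}. Leading constants for other powers of the distance, on the torus, are obtained in~\cite{AGGT}.
\item[ii)] Capelli, Caracciolo, Di Gioacchino and Malatesta~\cite{CCDM} argued that Eq.~\eqref{ine} is saturated at leading order, so that the TSP and the 2-factor cost $(1/\pi+o(1))\log N$ on average. Ambrosio, Goldman and Trevisan~\cite{AGT} proved this law, with a factor equal to the area, in connected Lipschitz domains with positive H\"older densities.
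\item[iii)] For the assignment, the dependence of the constant term on the domain was predicted in~\cite{BCCDSS}. Xu~\cite{Xu} has recently proved that this term exists and has the predicted form, with a polynomial error, for a large class of domains and densities. The proof goes through optimal transport and does not apply as it stands to tours, for which there is no such reformulation.
\end{itemize}
To our knowledge it was not known whether the TSP and the 2-factor have a constant term, nor whether the gaps in Eq.~\eqref{ine} tend to zero. We settle both questions in rectangles. Let $\eta(i\tau)=e^{-\pi\tau/12}\prod_{n\ge1}(1-e^{-2\pi n\tau})$ be the Dedekind function, and put
\be
G(a,h)=\frac{a^2+h^2}{3}-\frac{ah}{\pi}\log\Big[\frac ah\,\eta(ia/h)^4\Big].
\ee

\begin{theorem}\label{t1}
There are absolute constants $\alpha>0$ and $\gamma_1,\gamma_2,\gamma_{\mathcal H}$ with the following property. For $N$ red and $N$ blue independent uniform points in a fixed rectangle of sides $a,h$, with quadratic weights, the average optimal costs satisfy
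\be
\overline{E^*}=\frac{ah}{\pi}\log N+ah\,\gamma+G(a,h)+O(N^{-\alpha}), \label{main}
\ee
where $(E^*,\gamma)$ is any of $(E^*_{\mathcal H},\gamma_{\mathcal H})$, $(E^*_{\mathcal M_2},\gamma_2)$, $(2E^*_{\mathcal M_1},\gamma_1)$. The difference of any two of these three costs, on the same instance, has variance $O(N^{-1/4+\varepsilon})$ for every $\varepsilon>0$.
\end{theorem}

\begin{theorem}\label{t2}
The constants satisfy $\gamma_1<\gamma_2<\gamma_{\mathcal H}$.
\end{theorem}

The assignment case of Eq.~\eqref{main} is Xu's result. We do not use it, and it comes out of our proof together with the two new cases.

Our main tool is the invariance of the random instance under area-preserving maps. It takes the place of transport duality in showing that the optimal tour has almost no circulation on large scales. It also lets us cancel the flux through a line, so that the tour can be cut there at a cost that we compute.

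Section~\ref{model} introduces the model and the notation. Section~\ref{flux} studies the flux of an optimal solution. Theorem~\ref{t1} is proved in Section~\ref{scaling} and Theorem~\ref{t2} in Section~\ref{sep}. Section~\ref{num} compares them with the existing simulations.

\section{The model}\label{model}

An \emph{instance} consists of red points $r_1,\dots,r_N$ and blue points $b_1,\dots,b_N$ in a rectangle $\Omega$, with $N\ge2$. It is \emph{uniform} if the points are independent and uniformly distributed. We write $\E$, or an overline, for the average.

A \emph{cover} is a bipartite multigraph $\Gamma$ on these points in which every degree is $2$. Let $\cC_1$ be the class of all covers, $\cC_2$ that of covers without double edges, and $\cC_{\mathcal H}$ that of connected covers. For an edge $e=(r_e,b_e)$ put $u_e=b_e-r_e$, and for a given class $\cC$ let
\be
C(\Gamma)=\frac12\sum_{e\in\Gamma}|u_e|^2,\qquad F=\min_{\Gamma\in\cC}C(\Gamma).
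\ee
Every cover is a sum of two perfect matchings. Hence $2F$ equals $2E^*_{\mathcal M_1}$, $E^*_{\mathcal M_2}$ or $E^*_{\mathcal H}$ according to the class. Until Section~\ref{sep} the class is any one of the three.

\subsection{Notation}

The sides of the rectangles range over a fixed compact subset of $(0,\infty)$, on which the constants in $\lesssim$ and $O(\cdot)$ may depend. All exponents are absolute, except that $\varepsilon>0$ is arbitrary. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$ with respect to normalized area. For a random variable, $\|Z\|_q=(\E|Z|^q)^{1/q}$, and
$$
Z=O^*(t)\quad\text{means}\quad \|Z\|_q\le C_{q,\varepsilon}N^\varepsilon t\quad\text{for all }q<\infty,\ \varepsilon>0 .
$$

Partition $\Omega$ into $N$ cells of equal area and diameter $O(N^{-1/2})$. Let $\ell$ be the least number such that the points of each color can be put in bijection with the cells, each cell lying within distance $\ell$ of its point. The Leighton--Shor theorem~\cite{LS,Tal} says that, for a uniform instance, $\ell\lesssim N^{-1/2}(\log N)^{3/4}$ outside an event of probability smaller than any power of $1/N$. Thus
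\be
\ell=O^*(N^{-1/2}),\qquad \Big|\frac1N\sum_i g(r_i)-\ip g1\Big|\le\ell\,\Lip g\quad\text{for all }g, \label{quad}
\ee
and likewise for the blue points.

As in the electrostatic picture of~\cite{CLPS}, we attach a \emph{charge} to the instance and a \emph{flux} to a cover. For a function $g$ and a vector field $v$,
\be
\xi(g)=\frac1{\sqrt N}\sum_i\big(g(b_i)-g(r_i)\big),\qquad J(v)=\frac1{2\sqrt N}\sum_{e\in\Gamma}v(r_e)\cdot u_e .
\ee
Since all degrees equal $2$, the Cauchy--Schwarz inequality and Taylor's formula give
\be
|J(v)|^2\le C(\Gamma)\,\frac1N\sum_i|v(r_i)|^2,\qquad |J(\nabla g)-\xi(g)|\le N^{-1/2}\Lip(\nabla g)\,C(\Gamma). \label{J}
\ee
For deterministic $g$ the charge is a sum of independent centered terms, so
\be
\E\,\xi(g)^2\le2\|g\|^2,\qquad \|\xi(g)\|_q\le C_q\|g\|_{L^q(\Omega)}\quad(q\ge2). \label{xi}
\ee

Let $e_k$, $k\in\{0,1,\dots\}^2$, be the normalized Neumann eigenfunctions of $\Omega$. They are products of cosines, with eigenvalues $\lambda_k\asymp|k|^2$. For $k_1,k_2\ge1$ let $v_k$ be the normalized rotated gradient of the corresponding product of sines. It is divergence free and tangent to $\partial\Omega$. The fields $\nabla e_k/\sqrt{\lambda_k}$, $k\neq0$, and $v_k$ form an orthonormal basis of $L^2(\Omega;\mathbb R^2)$. They are uniformly bounded and have Lipschitz constants $O(|k|)$.

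\subsection{Joining cycles}

Call a cycle of a cover a \emph{fault} if $\cC=\cC_{\mathcal H}$, or if $\cC=\cC_2$ and the cycle is a double edge.

\begin{lemma}\label{join}
If a cover $\Gamma$ has at most $q$ faults, then $\sqrt F\le\sqrt{C(\Gamma)}+O(\ell\sqrt q)$. In particular $F\lesssim N\ell^2$, so $F=O^*(1)$ for a uniform instance.
\end{lemma}

\begin{proof}
Each box of a grid of suitable mesh $O(\ell)$ contains a red point. By running through the boxes along a path, we order the red points so that $|r_{i+1}-r_i|\lesssim\ell$. At each red point call one edge the first and the other the second.

For $i=1,\dots,N-1$ in turn, check whether $r_i$ and $r_{i+1}$ lie on different cycles of which at least one is a fault. If so, exchange the red ends of the second edge of $r_i$ and the first edge of $r_{i+1}$. This merges the two cycles. At most $q$ exchanges occur, no edge is altered twice, and the final cover is in $\cC$. Minkowski's inequality gives the first claim. For the second, start from the doubled matching defined by the cells.
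\end{proof}

\section{The flux of an optimal solution}\label{flux}

In this section the instance is uniform and $\Gamma$ is optimal in $\cC$. Put
\be
P=N^{1/8},\qquad Q=\sum_{0<\lambda_k\le P^2}\frac{\xi(e_k)^2}{\lambda_k}=O^*(1).
\ee
We first show that $Q$ accounts for the fluctuations of $F$. Feng and Mordant~\cite{FM} proved a statement of this kind for transport to the uniform measure on the torus, also by a spectral cutoff in the product space. Their proof uses regularity estimates for optimal transport. The one below needs only the degree constraint and the bound $F=O^*(1)$.

\begin{lemma}\label{conc}
$\Var(F-Q)\lesssim N^{-1/4+\varepsilon}$.
\end{lemma}

\begin{proof}
The function $U=F-Q$ is Lipschitz on $\Omega^{2N}$ and symmetric in the points of each color. Let $\phi=\sum_{0<\lambda_k\le P^2}\xi(e_k)e_k/\lambda_k$. Almost everywhere,
$$
\nabla_{b_j}U=\sum_{e\ni b_j}u_e-\frac2{\sqrt N}\nabla\phi(b_j),
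$$
and the same formula holds with the opposite sign at red points. We have $\|\nabla\phi\|^2=Q$ and $\ip{\nabla\phi}{\nabla e_k}=\xi(e_k)$ for $0<\lambda_k\le P^2$. The functions $|\nabla\phi|^2$ and $\nabla\phi\cdot\nabla e_k$ have Lipschitz constants $O^*(P^3)$. So Eqs.~\eqref{quad} and~\eqref{J} give
\be
|\nabla U|=O^*(1),\qquad D_k:=\frac1{\sqrt N}\sum_j\nabla_{b_j}U\cdot\nabla e_k(b_j)=O^*(P^3N^{-1/2}). \label{Dk}
\ee
Indeed, up to this error, each of the two terms of $\nabla_{b_j}U$ contributes $2\xi(e_k)$ to $D_k$, with opposite signs.

Let $S$ be the projection of $U$ on the Neumann eigenfunctions of $\Omega^{2N}$ with eigenvalue at most $P^2$. Then
\be
\|U-S\|_2\le P^{-1}\|\nabla U\|_2,\qquad \Var S\lesssim\|\nabla S\|_2^2=\E\,\nabla U\cdot\nabla S . \label{US}
\ee
Write $S=\sum_kA_{j,k}\,e_k(b_j)$, where $A_{j,k}$ does not depend on $b_j$. By symmetry,
$$
N\sum_k\lambda_k\|A_{1,k}\|_2^2\le\|\nabla S\|_2^2 .
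$$
For every $j$, $A_{j,k}$ is the same symmetric function of the other $N-1$ blue points. Each product of cosines occurring in it involves $O(P^2)$ points. The terms involving one given blue point therefore carry a fraction $O(P^2/N)$ of its squared norm. The terms involving neither $b_1$ nor $b_j$ cancel in $A_{j,k}-A_{1,k}$, so
$$
\|A_{j,k}-A_{1,k}\|_2^2\lesssim P^2N^{-1}\|A_{1,k}\|_2^2 .
$$
With sums over $0<\lambda_k\le P^2$ we now have
$$
\sum_j\nabla_{b_j}U\cdot\nabla_{b_j}S=\sum_k\sqrt N A_{1,k}D_k+\sum_k\sum_j(A_{j,k}-A_{1,k})\,\nabla e_k(b_j)\cdot\nabla_{b_j}U .
$$
By Eq.~\eqref{Dk} and Cauchy--Schwarz, the average of the right-hand side is
$$
\lesssim N^\varepsilon\sum_k\big(P^3+P|k|\big)\|A_{1,k}\|_2\lesssim N^{2\varepsilon}P^3N^{-1/2}\|\nabla S\|_2 .
$$
The red points are treated in the same way. Hence $\|\nabla S\|_2\lesssim N^{2\varepsilon}P^3N^{-1/2}=N^{2\varepsilon}/P$, and Eq.~\eqref{US} concludes the proof.
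\end{proof}

Since $Q$ does not depend on the class, this proves the variance bound in Theorem~\ref{t1}. It also implies that the optimal flux is almost irrotational.

\begin{lemma}\label{curl}
If $\lambda_k\le P^2$, then $\|J(v_k)\|_2\lesssim N^{-1/16+\varepsilon}$.
\end{lemma}

\begin{proof}
Let $\delta=N^{-1/16}$. Move the red points along the flow of $v_k$ for time $\pm\delta N^{-1/2}$, and call $F^\pm,Q^\pm$ the new values of $F,Q$. The flow preserves area, so the two new instances are uniform. Using $\Gamma$ as a competitor,
$$
F^\pm\le F\mp2\delta J(v_k)+O(\delta^2)+O^*(PN^{-1/2}).
$$
As $\ip{\nabla e_l}{v_k}=0$, Taylor's formula and Eq.~\eqref{quad} show that $\xi(e_l)$ changes by $O^*(P^2N^{-1/2})$ whenever $\lambda_l\le P^2$. Thus $Q^\pm-Q=O^*(N^{-1/4})$. The variables $F^\pm-Q^\pm$ and $F-Q$ have the same law, so Lemma~\ref{conc} gives $\|F^\pm-F\|_2\lesssim N^{-1/8+\varepsilon}$. Using both signs, $\delta\|J(v_k)\|_2\lesssim N^{-1/8+\varepsilon}$.
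\end{proof}

\section{Scaling argument}\label{scaling}

Let $f(a,h,N)$ be the average of $F$ for a uniform instance in a rectangle of sides $a,h$. With $\kappa_m=\pi m/h$, define
\be
W(a,h)=\frac{a^2}3+\sum_{m\ge1}\Big[\frac1{\kappa_m^2}+\frac a{\kappa_m}(\coth\kappa_ma-1)\Big]=\frac{a^2+h^2}6-\frac{2ah}\pi\log\eta(ia/h). \label{W}
\ee
The second form follows by expanding $\coth$ in a geometric series. The main step is to show that $f-W$ is additive.

\begin{proposition}\label{add}
There is an absolute $\alpha\in(0,1/2)$ such that, if $n/a=n'/a'$ and $N=n+n'$, then
$$
f(a+a',h,N)-W(a+a',h)=\big[f(a,h,n)-W(a,h)\big]+\big[f(a',h,n')-W(a',h)\big]+O(N^{-\alpha}).
$$
\end{proposition}

Let $\Omega=[-a,a']\times[0,h]$, and let $\Omega_1,\Omega_2$ be its parts to the left and right of the line $x_1=0$. The \emph{split instance} $X$ is the union of independent uniform instances with $n$ pairs in $\Omega_1$ and $n'$ pairs in $\Omega_2$. Call their optimal values $F_1,F_2$. Equations~\eqref{quad}--\eqref{xi} hold for $X$, with $\ell$ the larger of the two radii. Its charge $\xi$ vanishes on functions that are constant on each part. We shall deform $X$ into a uniform instance $X'$ of $\Omega$, with optimal value $F'$, and carry covers from each instance to the other.

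We use an integer parameter $2\le K\le N^{c_0}$, with $c_0>0$ small. The letters $c,\beta$ denote positive absolute exponents that may change from line to line. A random variable is \emph{moderate} if it is $O^*(K^c)$. We write $Z\approx Z'$ if $Z-Z'$ is moderate and $\E|Z-Z'|\lesssim K^cN^{-\beta}$. Such relations may be summed over $K^c$ indices. They may also be multiplied by moderate variables, because $\|Z\|_2^2\le\|Z\|_1^{1/2}\|Z\|_3^{3/2}$.

\subsection{The modes of the cut}

For $m\ge1$ and $\kappa=\kappa_m$, let $p_m$ be the multiple of
$$
\cos(\kappa x_2)\,\frac{\cosh\kappa(x_1+a)}{\sinh\kappa a}\ \ \text{on }\Omega_1,\qquad
-\cos(\kappa x_2)\,\frac{\cosh\kappa(a'-x_1)}{\sinh\kappa a'}\ \ \text{on }\Omega_2,
$$
whose gradient $H_m$, taken separately on each part, has norm $1$. The $p_m$ are orthogonal, have mean zero on each part, and satisfy $\sup|p_m|\lesssim m^{-1/2}$ and $\|p_m\|\lesssim1/m$. Integrating,
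$$
2\|p_m\|^2=\frac1{\kappa^2}+\frac{a/\sinh^2\kappa a+a'/\sinh^2\kappa a'}{\kappa(\coth\kappa a+\coth\kappa a')}
=\frac1{\kappa^2}+\frac{a\coth\kappa a+a'\coth\kappa a'-(a+a')\coth\kappa(a+a')}{\kappa}.
$$
Consequently
\be
\Delta W:=W(a+a',h)-W(a,h)-W(a',h)=\frac{2aa'}3-2\sum_{m\ge1}\|p_m\|^2 . \label{DW}
\ee

Each $H_m$ is the rotated gradient of a continuous function that vanishes on $\partial\Omega$. Up to a constant factor this function is $\sin(\kappa x_2)$ times the profile equal to $\sinh\kappa(x_1+a)/\sinh\kappa a$ on the left and $\sinh\kappa(a'-x_1)/\sinh\kappa a'$ on the right. So the $H_m$ are orthonormal and orthogonal to all gradients on $\Omega$.

Conversely, suppose that a piecewise gradient is orthogonal to all gradients on $\Omega$. Its potential is harmonic in each part, with normal derivative zero on $\partial\Omega$ and continuous across the cut. A cosine expansion in $x_2$ shows that the field lies in the closed span of the $H_m$. For a field $v$, let $\nabla\phi_v$ be its projection on gradients, with $\phi_v$ of mean zero, and put
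\be
\cA_Kv=\phi_v+\sum_{m\le K}\ip{H_m}v\,p_m .
\ee
We have just shown that $\cA_\infty v$ is a potential for the projection of $v$ on piecewise gradients.

For $m\le K$, round off the corner of the profile in the strip $|x_1|\le N^{-1/4}$. This gives a divergence-free field $\tilde H_m$, tangent to $\partial\Omega$ and equal to $H_m$ outside the strip, with
\be
\sup|\tilde H_m|\lesssim K^c,\qquad \Lip\tilde H_m\lesssim K^cN^{1/4},\qquad\|\tilde H_m-H_m\|\lesssim K^cN^{-1/8}. \label{Ht}
\ee
Finally, let $t$ be the horizontal field whose component equals $0$ at $x_1=-a,a'$, equals $1$ at $x_1=0$, and is affine in between. It is a gradient, and $\|t\|^2=1/3$.

\subsection{Deforming the instance}

The first step is a stretching, of the kind used in~\cite{AKT}, applied independently to each color. Take $N+1$ uniform points in $[-a,a']$, and write the $(n+1)$th from the left as $N^{-1/2}Y_r$. Given $Y_r$, the others are uniform on its two sides. They can therefore be realized as the abscissae of the points $r_i+N^{-1/2}Y_r\,t(r_i)$, with $Y_r$ independent of $X$. Now collapse the gap that follows the $(n+1)$th point, and dilate back to the full length. This moves every point by $O^*(1/N)$. The remaining gaps are uniform on their simplex, so the result is a set of $N$ independent uniform points. The ordinates are left unchanged.

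Do the same for the blue points, with a variable $Y_b$, and let $Y=Y_b-Y_r$. The beta law of an order statistic gives
\be
Y_r,Y_b=O^*(1),\qquad \E Y=0,\qquad \E Y^2=2aa'+O(1/N). \label{Y}
\ee

In the second step each color drives the other. First move the stretched blue points for time $N^{-1/2}$ along the flow of $\sum_{m\le K}y^r_m\tilde H_m$, and call the results $b'_j$. Then move the stretched red points for the same time along the flow of $\sum_{m\le K}y^b_m\tilde H_m$, and call the results $r'_i$. The coefficients are
$$
y^r_m=\frac1{\sqrt N}\sum_ip_m(r_i),\qquad y^b_m=\frac1{\sqrt N}\sum_jp_m(b'_j).
$$
Each flow preserves area and is independent of the set of points it moves. Hence the final instance $X'$ is exactly uniform, up to labeling.

The coefficients are $O^*(m^{-1/2})$, and
\be
y^b_m-y^r_m\approx\xi(p_m). \label{coef}
\ee
To see this, consider how $N^{-1/2}\sum_jp_m(b_j)$ changes in each step. In the stretching, condition on all abscissae; in the flow, condition on the red points. In both cases the change is a sum of independent centered terms. Its conditional variance is $O^*(K^cN^{-1/2})$, because points move by $O^*(K^cN^{-1/2})$, and $p_m$ is bounded and $O(K^c)$-Lipschitz on each part.

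Put $g_r=Y_rt+\sum_{m\le K}y^b_m\tilde H_m$, $g_b=Y_bt+\sum_{m\le K}y^r_m\tilde H_m$ and $g=g_b-g_r$. By Eq.~\eqref{Ht},
$$
r'_i=r_i+N^{-1/2}g_r(r_i)+O^*(K^cN^{-3/4}),\qquad b'_j=b_j+N^{-1/2}g_b(b_j)+O^*(K^cN^{-3/4}).
$$
For small $c_0$ the norms $\|g_r\|,\|g_b\|$ are $O^*(1)$. By Eq.~\eqref{quad}, so is the sum of the squared displacements.

Regard a cover as a graph on the labels, with cost and flux $C,J$ in $X$ and $C',J'$ in $X'$. If one of $C,C'$ is $O^*(1)$, then so is the other. In that case $u'_e=u_e+N^{-1/2}g(r_e)+z_e$ with $\sum_e|z_e|^2=O^*(K^cN^{-1/2})$. Expanding and using Eq.~\eqref{quad},
\begin{align}
C'&=C+2J(g)+\|g\|^2+O^*(K^cN^{-1/4}), \label{dC}\\
J'(v_k)&=J(v_k)+\ip g{v_k}+O^*(K^cN^{-1/4})\qquad(|k|\le N^{1/32}). \label{dJ}
\end{align}
Equation~\eqref{J} gives $J(t)\approx\xi(\phi_t)$ and $J(\tilde H_m)\approx J(H_m)$. So Eqs.~\eqref{coef} and~\eqref{dC} yield the implication
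\be
J(H_m)\approx\xi(p_m)\ \text{ for all }m\le K\quad\Longrightarrow\quad C'\approx C+B, \label{imp}
\ee
where $B=2Y\xi(\phi_t)+Y^2/3-\sum_{m\le K}\xi(p_m)^2$. Since $Y$ is independent of $X$ and $\E\xi(p_m)^2=2\|p_m\|^2$, Eqs.~\eqref{DW} and~\eqref{Y} give
\be
\E B=\Delta W+O(1/K). \label{EB}
\ee

\subsection{Gluing two solutions}

Take the union of optimal covers of the two parts of $X$. No edge crosses the cut, so Taylor's formula on each part gives $J(H_m)\approx\xi(p_m)$. This cover has at most two faults. By Lemma~\ref{join} in $X'$ and Eqs.~\eqref{imp} and~\eqref{EB},
\be
\E F'\le\E F_1+\E F_2+\Delta W+O(K^{-1}+K^cN^{-\beta}). \label{up}
\ee

\subsection{Cutting a solution}

Now let $\Gamma$ be optimal for $X'$. We first determine its flux in $X$.

\begin{lemma}\label{resp}
If $v$ is a deterministic field with supremum and total variation $O(K^c)$, then $J(v)\approx\xi(\cA_Kv)$.
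\end{lemma}

\begin{proof}
Both sides are moderate, by Eqs.~\eqref{J} and~\eqref{xi} and the Sobolev inequality. Let $v^<$ be the part of the basis expansion of $v$ with $|k|\le N^{1/32}$. It is a Fourier truncation of the periodic field obtained from $v$ by reflections. That field satisfies $\|v(\cdot+z)-v\|^2\lesssim K^c|z|$, whence $\|v-v^<\|^2\lesssim K^cN^{-1/32}$. By Eqs.~\eqref{J} and~\eqref{xi}, replacing $v$ by $v^<$ changes both sides by $O(K^cN^{-\beta})$ in $L^1$.

The absolute values of the coefficients of $v^<$ sum to $O(K^cN^{1/32})$. Apply Eq.~\eqref{J} to the gradient modes, and Eq.~\eqref{dJ} with Lemma~\ref{curl} to the modes $v_k$. Recall that $t$ is orthogonal to the $v_k$, and the $\tilde H_m$ to gradients. We obtain
$$
\E\Big|J(v^<)-\xi(\phi_{v^<})-\sum_{m\le K}(y^b_m-y^r_m)\ip{\tilde H_m}{v^<}\Big|\lesssim K^cN^{-1/32+\varepsilon}.
$$
Equations~\eqref{Ht} and~\eqref{coef} finish the proof.
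\end{proof}

Taking $v=H_m$ shows that Eq.~\eqref{imp} applies, so $F'\approx C+B$. Let $C_i$ be the contribution to $C$ of the edges with both ends in $\Omega_i$, in the instance $X$. We must complete these edges to a cover of $\Omega_i$ in the class $\cC$. Goldman and Trevisan~\cite{GT} make such repairs, in dimension at least three, by setting aside a small fraction of the points. We set aside a small fraction of every edge and round afterwards.

\begin{lemma}\label{cut}
$\E F_i\le\E C_i+O(N^\varepsilon K^{-1/4}+K^cN^{-\beta})$ for $i=1,2$.
\end{lemma}

\begin{proof}
We treat $i=1$. Let $\theta=K^{-1/2}$ and $\chi(x)=\min\{1,K\operatorname{dist}(x,\Omega_2)\}$. Give each edge of $\Gamma$ a weight, and each point $z$ of $X$ in $\Omega_1$ a residual mass:
$$
w_e=(1-\theta)\chi(r_e)\chi(b_e),\qquad\rho(z)=1-\frac12\sum_{e\ni z}w_e\ \ge\ \theta .
$$
Only edges inside $\Omega_1$ have nonzero weight, so the two colors have the same total residual mass. With $\rho_0=1-(1-\theta)\chi^2$ we have
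\be
\sum_z|\rho(z)-\rho_0(z)|^2\lesssim K^2C=O^*(K^2),\qquad\nu^2:=\frac1N\sum_z\rho(z)^2=O^*(1/K). \label{rho}
\ee
The second bound holds because $\rho_0=\theta$ on $\Omega_1$ outside a strip of width $1/K$.

\emph{Step 1: the residual charge is small.} Let $\bar\rho_r$ be the function on $\Omega_1$ equal to $\rho(r_i)$ on the cell of $r_i$. Define $\bar\rho_b$ likewise, and put $D=\sqrt N(\bar\rho_b-\bar\rho_r)$. Let $\zeta_k$, $k\ne0$, be the Neumann eigenfunctions of $\Omega_1$, extended by zero and normalized so that their piecewise gradients $\nabla\zeta_k$ are orthonormal. Then $|\nabla\zeta_k|\lesssim1$ and $\|\zeta_k\|\lesssim1/|k|$. The squared $H^{-1}(\Omega_1)$ norm of $D$ is $\|D\|_{-1}^2=\sum_k\ip D{\zeta_k}^2$. We claim that
\be
\E\|D\|_{-1}^2\lesssim N^\varepsilon/K+K^cN^{-\beta}. \label{Hm1}
\ee

By Eq.~\eqref{rho} and $\Lip\rho_0\le2K$, we have $\|D\|=O^*(K)$. The modes $|k|>K^2$ therefore contribute $O^*(K^{-2})$. For the other modes we compare $\ip D\zeta$ with
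$$
d(\zeta)=\frac1{\sqrt N}\Big(\sum_{b_j\in\Omega_1}\rho(b_j)\zeta(b_j)-\sum_{r_i\in\Omega_1}\rho(r_i)\zeta(r_i)\Big).
$$
Let $\zeta$ be in the span of the $\zeta_k$ with $|k|\le K^2$, and $\|\nabla\zeta\|=1$. By Cauchy--Schwarz,
$$
|\ip D\zeta-d(\zeta)|\le\frac\ell{\sqrt N}\sum_z\rho(z)\sup_{|x-z|\le\ell}|\nabla\zeta(x)|\lesssim\sqrt N\,\ell\,\nu\,(1+K^c\ell)=O^*(K^{-1/2}).
$$
This bound is uniform in $\zeta$, so it remains to estimate $\sum_{|k|\le K^2}\E\,d(\zeta_k)^2$.

By the definition of $\rho$, Taylor's formula and Lemma~\ref{resp},
$$
d(\zeta_k)=\xi(\zeta_k)-\frac1{2\sqrt N}\sum_ew_e\big(\zeta_k(b_e)-\zeta_k(r_e)\big)\approx\xi(\zeta_k)-(1-\theta)J(\chi^2\nabla\zeta_k)\approx\xi\big(\zeta_k-(1-\theta)\cA_K(\chi^2\nabla\zeta_k)\big).
$$
By the description of $\cA_\infty$, the last argument of $\xi$ equals, up to a constant on each part,
\be
\sum_l\ip{\rho_0\nabla\zeta_k}{\nabla\zeta_l}\,\zeta_l+(1-\theta)\sum_{m>K}\ip{\chi^2\nabla\zeta_k}{H_m}\,p_m . \label{Xi}
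\ee
In view of Eq.~\eqref{xi}, we sum the squared norm of this function over $|k|\le K^2$. Note that $\|\rho_0\nabla\zeta_l\|^2\lesssim1/K$ for all $l$. By Bessel's inequality in $k$, the terms with $|l|\le K^4$ give $O(K^{-1}\log K)$, and the second sum gives at most $\sum_{m>K}\|p_m\|^2\lesssim1/K$. By Bessel's inequality in $l$, the terms with $|l|>K^4$ give $O(K^4\cdot K^{-8})$. This proves Eq.~\eqref{Hm1}.

\emph{Step 2: transporting the residual mass.} Let $\pi$ be an optimal transport plan from the red to the blue residual masses, and $T=\sum\pi(r,b)|r-b|^2$. Spreading the masses over their cells costs $O(N\nu\ell^2)$. The densities $\bar\rho_r,\bar\rho_b$ are at least $\theta$. The Benamou--Brenier formula~\cite{BB}, applied to their linear interpolation, bounds their squared Wasserstein distance by $\theta^{-1}\|\bar\rho_b-\bar\rho_r\|_{-1}^2$. Hence
\be
T\lesssim T_0:=N\nu\ell^2+\theta^{-1}\|D\|_{-1}^2,\qquad\E T_0\lesssim N^\varepsilon K^{-1/2}+K^cN^{-\beta}. \label{T}
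\ee

\emph{Step 3: rounding.} Form a bipartite multigraph on the points in $\Omega_1$. Its \emph{old} edges are those of $\Gamma$ inside $\Omega_1$, each with capacity $1$. It also has one \emph{new} edge, of unlimited capacity, for every red--blue pair. The weights $w$ on old edges and $2\pi$ on new edges give degree $2$ to every point. The incidence matrix of a bipartite graph is totally unimodular~\cite{Sch}, so these weights are an average of covers that respect the capacities.

In this average the new edges contribute $T$ to the cost $C(\cdot)$, and their number is at most $2N\nu$. So one of these covers has $q$ new edges, contributing $T'$, with $T'+\ell^2q\lesssim T_0$. The old edges contain no fault: for $\cC_2$ they are not repeated, and for $\cC_{\mathcal H}$ they form a proper subgraph of a cycle. The chosen cover thus has at most $q$ faults, and Lemma~\ref{join} gives $\sqrt{F_1}\le\sqrt{C_1}+O(\sqrt{T_0})$. It follows that $F_1-C_1\lesssim\sqrt{F_1T_0}$. We conclude by Cauchy--Schwarz and Eq.~\eqref{T}.
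\end{proof}

Since $C_1+C_2\le C\approx F'-B$, Lemma~\ref{cut} gives the reverse of inequality~\eqref{up}, with error $O(N^\varepsilon K^{-1/4}+K^cN^{-\beta})$. Taking for $K$ a sufficiently small power of $N$ proves Proposition~\ref{add}.

\subsection{From additivity to the expansion}

Both $f$ and $W$ are homogeneous of degree $2$ in the sides. We now rescale to unit density. For $ah$ an integer, set
\be
\Phi(a,h)=\frac{f(a,h,ah)-W(a,h)}{ah}-\frac1\pi\log h .
\ee
The modular identity $\eta(i/\tau)=\sqrt\tau\,\eta(i\tau)$ gives $W(a,h)-W(h,a)=(ah/\pi)\log(a/h)$. Therefore $\Phi(a,h)=\Phi(h,a)$. We claim that
\be
\Phi(a,h)-\Phi(a',h')=O(L^{-2\alpha})\qquad\text{when }a,h,a',h'\asymp L. \label{osc}
\ee

Suppose first that $h=h'$. Let $n_0=ah$ and $\psi(n)=n[\Phi(n/h,h)-\Phi(a,h)]$. By Proposition~\ref{add}, $\psi(n+n')=\psi(n)+\psi(n')+O(L^{2-2\alpha})$ for $n,n'\in[n_0,2n_0]$. Also $\psi(n_0)=0$, so $\psi(2n_0)=O(L^{2-2\alpha})$. Let $n_*$ maximize $|\psi|$ on this interval, and let $n_1$ be the endpoint nearest to $n_*$. Then $2n_*-n_1$ is in the interval, and
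$$
2\psi(n_*)=\psi(n_1)+\psi(2n_*-n_1)+O(L^{2-2\alpha}).
$$
Hence $|\psi(n_*)|\lesssim L^{2-2\alpha}$. Finitely many such steps prove Eq.~\eqref{osc} for $h=h'$, and by symmetry for $a=a'$.

In general, choose $a''=a'+O(1/L)$ with $a''h$ an integer, and put $h''=a'h'/a''$. Pass from $(a,h)$ to $(a'',h)$, then to $(a'',h'')$, and then to $(a',h')$. The last move keeps the number of points and multiplies the sides by $1+O(L^{-2})$, so it changes $\Phi$ by $O(L^{-2+\varepsilon})$. This proves Eq.~\eqref{osc}.

It follows that $\Phi(2^j,2^j)$ converges geometrically to a limit, which we call $\gamma/2$, and that $\Phi(a,h)=\gamma/2+O(L^{-2\alpha})$ for $a,h\asymp L$. For a fixed rectangle with $N$ pairs this reads
$$
2f(a,h,N)=2W(a,h)+\frac{ah}\pi\log\frac{Nh}a+ah\,\gamma+O(N^{-\alpha}).
$$
By Eq.~\eqref{W} this is Eq.~\eqref{main}, and Theorem~\ref{t1} is proved.

\section{Separation of the three problems}\label{sep}

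For points of one color, Frieze and Pegden~\cite{FP} separated the corresponding constants by means of rare local patterns. We follow that idea, but there is an additional difficulty. A red pattern and a blue one interact only if their relative position matches the local displacement of the optimal solution. This displacement is large compared with the spacing of the points and depends on the whole instance. We therefore plant the patterns in an instance that has already been solved.

Take a square of large integer side $L$, divided into unit cells, with $L^2$ uniform points of each color. Cells are named by their centers. Let either $(\cC,\cC',s)=(\cC_1,\cC_2,1)$ or $(\cC,\cC',s)=(\cC_2,\cC_{\mathcal H},2)$. In this section the cost of a cover is $E[\Gamma]=2C(\Gamma)$. By Theorem~\ref{t1} it suffices to find a fixed $m$ such that, with $L^2+m$ points of each color, the average gap between the optima in $\cC'$ and $\cC$ is at least a positive multiple of $L^2$.

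Optimization in $\cC$ is a linear program with integral vertices~\cite{Sch}. Its optimum $\Gamma$, which is almost surely unique, has \emph{reduced costs} $c(r,b)=|r-b|^2-V(r)-V(b)$ with the following properties. They are nonpositive on the edges of $\Gamma$ and nonnegative on all other pairs. For $\cC_1$ they can be taken nonnegative everywhere. For $\Gamma'\in\cC$, writing $\Gamma'(r,b)$ for multiplicities,
\be
E[\Gamma']-E[\Gamma]=\sum_{r,b}\big(\Gamma'(r,b)-\Gamma(r,b)\big)\,c(r,b),\qquad\text{and every term is nonnegative.} \label{LP}
\ee
We shall also use the identity
\be
c(r,b)=c(\hat r,b)+c(r,\hat b)-c(\hat r,\hat b)+2(\hat r-r)\cdot(b-\hat b). \label{four}
\ee

\subsection{Locating the displacement}

The \emph{quadrants} are the four sets $\{z:\pm z_1\ge1,\ \pm z_2\ge1\}$. Call a pair of cells $(x,y)$ \emph{$R$-framed} if the following hold.
\begin{itemize}
\item[(a)] For each quadrant there are three edges $(r,b)$ of $\Gamma$ with distinct red ends, with $r-x$ in that quadrant and $|r-x|,|b-y|\le R$. The same holds with $(r,x)$ and $(b,y)$ interchanged. These edges are the \emph{frame}.
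\item[(b)] For every $\tau\ge1$ there are at most $R\tau^3$ red points within distance $\tau$ of $x$, and at most $R\tau^3$ blue points within distance $\tau$ of $y$.
\end{itemize}

\begin{lemma}\label{frame}
There is $R$ such that, for large $L$, the average number of $R$-framed pairs is at least $L^2/2R$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the optimal assignment, $c_\sigma\ge0$ its reduced costs, and $r_0$ a red point chosen uniformly. Below, \emph{tight} means bounded in probability as $L\to\infty$. The number of points within a fixed distance of a cell, or of $r_0$, has bounded second moment. By Cauchy--Schwarz, a set of cells or of red points of small average density has small probability of coming within a fixed distance of $r_0$.

By duality there is a convex function $\varphi$ on $\mathbb R^2$, with Lipschitz constant $O(L)$, such that $\sigma(r)\in\partial\varphi(r)$ for all $r$. Writing $B_\tau(x)$ for a disc, we have
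$$
\operatorname{diam}\partial\varphi(B_\tau(x))\lesssim\tau^{-1}\,(\Delta\varphi)(B_{2\tau}(x)).
$$
Indeed, subtract a supporting affine function at $x$. Convexity then bounds the mean of $\varphi\ge0$ on $\partial B_{2\tau}(x)$ by $(\Delta\varphi)(B_{2\tau}(x))/2\pi$, and this mean controls the slope on $B_\tau(x)$. The measure $\Delta\varphi$ has mass $O(L^2)$ on any square of side $O(L)$. Summing over cells, we see that $\max\{|\sigma(r)-\sigma(r_0)|:|r-r_0|\le\tau\}$ is tight for each fixed $\tau$.

By Eq.~\eqref{four}, $c_\sigma(r_0,b)\ge2(r-r_0)\cdot(b-\sigma(r))$ for all $r$ and $b$. Each quadrant around $r_0$ contains a red point at tight distance. Choosing the quadrant according to the signs of $b-\sigma(r_0)$, we get $|b-\sigma(r_0)|\le c_\sigma(r_0,b)+Z$ for all $b$, with $Z$ tight. By Theorem~\ref{t1} the sum of $c_\sigma$ over the edges of $\Gamma$ has average $O(L^2)$. So the neighbors of $r_0$ in $\Gamma$ are at tight distance from $\sigma(r_0)$.

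Combining the three paragraphs, for each fixed $\tau$ the maximum of $|b-\sigma(r_0)|$ over the edges $(r,b)$ of $\Gamma$ with $|r-r_0|\le\tau$ is tight. The same holds with the colors interchanged, since $\sigma(r_0)$ is a uniformly chosen blue point. Therefore the cells of $r_0$ and $\sigma(r_0)$ satisfy (a) with probability at least $3/4$ when $R$ is large. The same is true of (b), by Markov's inequality at dyadic $\tau$. Finally, by (b) a framed pair arises from at most $R$ choices of $r_0$.
\end{proof}

\subsection{Planting a pattern}

Fix this $R$. The \emph{pattern} consists of $M^2$ \emph{core sites}, forming a square grid of spacing $1/(4M)$ in $[-\frac18,\frac18]^2$, and four \emph{corner sites} $(\pm\frac38,\pm\frac38)$. To plant it at $(x,y)$ means to add, for each site $z$, $s$ red points within $\delta$ of $x+z$ and $s$ blue points within $\delta$ of $y+z$. This adds $m=s(M^2+4)$ points of each color. We shall take $M$ large in terms of $R$, and then $\delta$ small.

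We use the coordinates $\tilde r=r-x$ and $\tilde b=b-y$. The weights $|r-b|^2$ and $|\tilde r-\tilde b|^2$ differ by a function of $r$ plus a function of $b$. They are thus interchangeable when we compare graphs with the same degrees. The points of each site have a cover of their own in $\cC$, namely a double edge if $s=1$ and a 4-cycle if $s=2$. This \emph{site cover} costs $O(\delta^2)$ in the new weights.

\begin{lemma}\label{plant}
There is $R_1$, depending only on $R$, with the following property. Plant the pattern at an $R$-framed pair $(x,y)$, with $8m\delta^2\le1$. Then in the new optimum $\Gamma^+$ of $\cC$, all neighbors of the added red points lie within $R_1$ of $y$.
\end{lemma}

\begin{proof}
Redefine $V$ so that the old reduced costs are $c=|\tilde r-\tilde b|^2-V(r)-V(b)$. Let $(r,b)$ and $(\hat r,\hat b)$ be frame edges. If $(r,\hat b)\notin\Gamma$, then $V(r)+V(\hat b)\le4R^2$ and $V(\hat r)+V(\hat b)\ge0$, so $V(r)\le V(\hat r)+4R^2$. Any two frame edges can be compared in this way through a third, since at most six of the twelve edges with distinct red ends are excluded. After adding opposite constants to $V$ on the two colors, we therefore have $V\ge-8R^2$ at all ends of frame edges.

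Put $V=0$ on the added points. Given an old blue point $b$, choose a red frame point $\hat r$ that is not adjacent to $b$ and lies in the quadrant given by the signs of $\tilde b$. From $c(\hat r,b)\ge0$ we get, for every added red point $r$,
$$
c(r,b)\ge2(\hat r-r)\cdot\tilde b-9R^2\ge|\tilde b|-9R^2 .
$$
The symmetric bound holds between added blue and old red points.

Compare $\Gamma^+$ with the union of $\Gamma$ and the site covers. As in Eq.~\eqref{LP}, pairs of old points contribute nonnegative terms to the difference of costs. Pairs of added points have $c\ge0$, and the site covers have total reduced cost at most $8m\delta^2\le1$. Hence the edges of $\Gamma^+$ between old and added points have total reduced cost at most $1$. Each has $c\ge-9R^2$, and by (b) the number of them with $c<0$ is bounded in terms of $R$. So each has $c$ bounded above in terms of $R$, and the displayed inequality gives the claim.
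\end{proof}

Now take a uniform instance with $L^2+m$ points of each color, and let $\Gamma^+$ be its optimum in $\cC$. A \emph{witness} consists of two cells $x,y$ and of ordered $m$-tuples of red and of blue points. We require that $(x,y)$ be $R$-framed once these points are deleted, and that they form a planted pattern at $(x,y)$. By independence and Lemma~\ref{frame}, the average number of witnesses is at least
$$
(L^2)^{2m}\Big(\frac{\pi\delta^2}{L^2}\Big)^{2m}\frac{L^2}{2R}=\frac{(\pi\delta^2)^{2m}}{2R}\,L^2 .
$$
Call $x$ \emph{marked} if it is the first cell of a witness. A marked cell has a number of witnesses bounded independently of $L$. Indeed, it contains at most $m+R$ red points, $y$ is within $R_1$ of a neighbor of one of them, and the cell $y$ contains at most $m+R$ blue points. So the average number of marked cells is at least a positive multiple of $L^2$.

\subsection{The cost of a marked cell}

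Let $c$ now denote reduced costs for $\Gamma^+$. For $\Gamma'\in\cC$ let $\Delta_x(\Gamma')\ge0$ be the part of the sum~\eqref{LP} for $E[\Gamma']-E[\Gamma^+]$ in which $r$ lies in the cell $x$. Summed over the marked cells, the next lemma completes the proof of Theorem~\ref{t2}.

\begin{lemma}
For $M$ large and then $\delta$ small, both independent of $L$, every marked cell $x$ and every $\Gamma'\in\cC'$ satisfy $\Delta_x(\Gamma')\ge1/100$.
\end{lemma}

\begin{proof}
Fix a witness. We may assume $\Delta_x(\Gamma')<1$.

We first show that few edges of $\Gamma'$ leave the core. At each corner site choose a red point $\hat r$ and an edge $(\hat r,\hat b)$ of $\Gamma^+$. At most eight core red points are adjacent in $\Gamma^+$ to one of these four points $\hat b$. Let $r$ be any other core red point, and let $|\tilde b|>R_1$. By Lemma~\ref{plant}, $b$ is adjacent in $\Gamma^+$ to no red point of the pattern. Use Eq.~\eqref{four} with the corner given by the signs of $\tilde b$:
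$$
c(r,b)\ge2(\hat r-r)\cdot(b-\hat b)\ge\tfrac25|\tilde b|-2R_1 .
$$
This exceeds $1$ when $|\tilde b|>5R_1+3$, and then $(r,b)\notin\Gamma'$. By (b), the number of edges of $\Gamma'$ from core red points to blue points outside the core is therefore at most some $d_0$ depending only on $R$. By counting degrees, equally many edges join core blue points to red points outside the core. Call a core site \emph{free} if it meets none of these edges. At least $M^2-2d_0$ core sites are free.

Since $\Gamma'\in\cC'$, no site is a component of $\Gamma'$. Each free site is thus joined to another core site. In the weights $|\tilde r-\tilde b|^2$, the edges of $\Gamma'$ inside the core cost at least
$$
\frac{M^2-2d_0}2\Big(\frac1{4M}-2\delta\Big)^2\ge\frac1{40}.
$$

Delete these edges and put the site cover on every free site. The other core sites lack at most $8d_0$ red edge ends, and equally many blue ones. Pair these ends arbitrarily, and fix an integer $j$. For each pair $(r,b)$ choose $j$ free sites, each within $1/j$ of one of $j$ equally spaced points of the segment from $\tilde r$ to $\tilde b$. If $M$ is large in terms of $d_0$ and $j$, all the chosen sites can be taken distinct. Remove one edge $(r_i,b_i)$ from the $i$th site, and add
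$$
(r,b_1),\ (r_1,b_2),\ \dots,\ (r_j,b).
$$
This restores all degrees and creates no new double edge, so it gives a cover $\Gamma''\in\cC$. Its edges inside the core cost $O(d_0/j+m\delta^2)$. This is below $1/100$ if we choose $j$, then $M$, then $\delta$ suitably. The covers $\Gamma'$ and $\Gamma''$ differ only inside the core, so
$$
\Delta_x(\Gamma')\ge\Delta_x(\Gamma')-\Delta_x(\Gamma'')=E[\Gamma']-E[\Gamma'']\ge\frac1{40}-\frac1{100},
$$
which is more than $1/100$.
\end{proof}

\section{Comparison with numerical results}\label{num}

We have made no new simulations. In~\cite{CCDM} the average quadratic costs in the unit square were fitted to $\pi^{-1}\log N+a_2+a_3/\log N$. The fits gave $a_2=1.603(2)$ for the TSP, $1.577(2)$ for the 2-factor and $1.502(2)$ for twice the assignment. Theorem~\ref{t1} shows that the constant sought by these fits exists in each case, and Theorem~\ref{t2} proves the observed ordering.

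Theorem~\ref{t1} also shows that the true expansion has no term in $1/\log N$. The nonzero values found for $a_3$ must therefore stand in for corrections that decay as a power of $N$. For the same reason, the fitted values of $a_2$ may differ from the limits by more than their statistical errors.

\section{Conclusions}\label{fine}

For uniform points in a rectangle $\Omega$ and quadratic weights, we have expanded the average costs of the bipartite TSP and 2-factor up to a polynomially small error. The inequalities~\eqref{ine}, which are saturated at order $\log N$, are both strict at the next order. More precisely, in mean square,
\be
E^*_{\mathcal H}-E^*_{\mathcal M_2}\longrightarrow(\gamma_{\mathcal H}-\gamma_2)\,|\Omega|>0,\qquad
E^*_{\mathcal M_2}-2E^*_{\mathcal M_1}\longrightarrow(\gamma_2-\gamma_1)\,|\Omega|>0 .
\ee
Thus the solution of the assignment problem, together with one universal number, determines the optimal tour cost of the same random instance up to an additive error that vanishes as a power of $N$.

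We have not evaluated the constants $\gamma$ or tried to optimize $\alpha$. The proof uses both the quadratic weights and the rectangular shape. Other exponents and other domains are left open.

\end{document}
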